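# Nonlinearity and Feedback Below the Choke Sets: A Proof by Counting Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery reads the structure of a graph from constraints on a distribution. Wang's thesis [1] derives such constraints for models that may contain feedback and need be linear only below a collection of choke sets. The theorem it calls its main result says that small choke sets force the hyperdeterminant of a cumulant tensor to vanish. We prove this, together with the thesis's rank constraint, by one dimension count on the structural equations. The printed statement needs a restriction when the order is odd. We prove it for every order and every choice of set sizes for which it is true, and give counterexamples for the rest.

Section 2 contains this proof. Section 3, which is independent of it, treats the thesis's other principal theorem, on the uniform consistency of the VCSGS algorithm. That theorem fails for some uniformly consistent tests, and we prove it for an explicit one.

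## 1 Introduction

When all treks between two sets of variables pass through a few vertices, the cross-covariance matrix has low rank. Sullivant, Talaska and Draisma proved this for linear acyclic models [2]. Spirtes extended it to models that are linear and acyclic only below the choke sets [3], and Robeva and Seby treated higher cumulants of linear acyclic models [4]. Wang allows cycles below the choke sets, both for covariances [1, Theorem 3.4.2] and for cumulants [1, Theorem 4.2.1]. We take the latter as the main theorem.

The proofs in [1, 2, 4] invert the coefficient matrix, expand a determinant by the Cauchy–Binet formula, and control the resulting minors with a Gessel–Viennot lemma on disjoint paths. In [1] this requires a tensor version of the formula and a cyclic version of the lemma. We use neither tool, and we never solve the equations.

The closest earlier argument is that of Spirtes [3]. He writes each set of variables as a linear function of its choke set plus a remainder, and shows that the remainders are uncorrelated. With feedback, such a representation need not exist (Section 2.1). The dimension count in Lemma 2.2 takes its place.

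Other ingredients are known. Cancelling a choke set by a linear combination is the idea behind the GIN condition [5], its vertex-cut refinement [6], and [1, Lemma 3.5.2]. The last step, from subspaces to the hyperdeterminant, is a case of a theorem of Amanov and Yeliussizov [7]. We prove it directly by a pigeonhole argument like the one in [1, Lemma 4.2.2].

### 1.1 Background

Let $G$ be a finite directed graph on $V$, with cycles allowed. Paths may repeat vertices or consist of a single vertex. Write $\mathrm{An}(v)$ for the set of ancestors of $v$, including $v$. The variables satisfy
$$X_v=\sum_{p\to v}f_{pv}(X_p)+\epsilon_v ,$$
where the noises $\epsilon_v$ are jointly independent.

**Generalized Additive Model:** each $X_v$ is a function of the noises $\epsilon_w$, $w\in \mathrm{An}(v)$. This is automatic in a DAG. With cycles it is the usual reduced-form convention, stated in [3] and implicit in [1].

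**Recursively Additive Model:** each term $f_{pv}(X_p)$ is a sum of functions of single noises $\epsilon_w$, $w\in\mathrm{An}(p)$. The thesis asks that edge functions "preserve additivity". This expansion is what it takes from that condition in proving its Lemma 4.2.3, and it is all we assume.

**$k$-Trek Separation:** a $k$-trek between $S_1,\dots,S_k\subseteq V$ consists of $k$ directed paths with a common source, the $i$th ending in $S_i$. The *choke sets* $A_1,\dots,A_k$ separate $S_1,\dots,S_k$ if every such trek has, for some $i$, a vertex of $A_i$ on its $i$th path.

**Linearity Under the Choke Sets:** for each $i$, every edge on a directed path from $A_i$ to $S_i$ is linear, that is, $f_{pv}(x)=B_{vp}x$.

Record these coefficients in a $V\times V$ matrix $B$. Other linear edges may be recorded too, and all remaining entries are zero. The model becomes
$$(I-B)X=\eta,\qquad \eta_v=\epsilon_v+\sum_{p\to v\text{ not recorded}}f_{pv}(X_p).\tag{1}$$
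As in [1], we assume that $I-B$ is invertible.

**Cumulant Tensor:** suppose the variables in the $S_i$ have finite $k$th moments. Let $\mathbb R^{S}$ denote the vectors in $\mathbb R^V$ supported on $S$. We regard the cumulant tensor as the multilinear form
$$\mathcal C(\omega_1,\dots,\omega_k)=\mathrm{cum}(\omega_1^TX,\dots,\omega_k^TX),\qquad \omega_i\in\mathbb R^{S_i}.$$
Besides multilinearity, we use only that a cumulant vanishes when its arguments split into two nonempty independent groups.

**Hyperdeterminant:** if every $S_i$ has $n$ elements, then
$$\det\mathcal C=\sum_{\sigma_2,\dots,\sigma_k\in\mathfrak S_n}\mathrm{sgn}(\sigma_2\cdots\sigma_k)\prod_{j=1}^n\mathcal C\big(b^1_j,b^2_{\sigma_2(j)},\dots,b^k_{\sigma_k(j)}\big),\tag{2}$$
where $b^i=(b^i_1,\dots,b^i_n)$ is the standard basis of $\mathbb R^{S_i}$.

### 1.2 Overview

Section 2.1 proves the rank and tensor constraints, and Section 2.2 shows that the restriction in odd order is necessary. Section 3 concerns uniform consistency. Section 4 concludes.

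## 2 Rank and Tensor Constraints

### 2.1 The Constraints with Linearity Under the Choke Sets

**Theorem 2.1.** *Consider a recursively additive model with $k\ge2$, or a generalized additive model with $k=2$. Suppose that $A_1,\dots,A_k$ separate $S_1,\dots,S_k$ and that the model is linear under these choke sets.*

*(a) There are subspaces $W_i\subseteq\mathbb R^{S_i}$ of codimension at most $|A_i|$ such that $\mathcal C$ vanishes on $W_1\times\dots\times W_k$.*

*(b) If $k=2$, the cross-covariance matrix satisfies $\operatorname{rank}\Sigma_{S_1,S_2}\le|A_1|+|A_2|$.*

*(c) Suppose that $|S_i|=n$ for all $i$ and that $\sum_i|A_i|<n$. If $k$ is even or $A_1=\emptyset$, then $\det\mathcal C=0$.*

*Proof.* Let $U_i$ be the set of vertices with a directed path to $S_i$ that avoids $A_i$, endpoints included. Separation says exactly that
$$U_1\cap\dots\cap U_k=\emptyset.\tag{3}$$
In the recursively additive case, let $N_i$ be the vector space of sums $\sum_{u\in U_i}g_u(\epsilon_u)$. In the generalized additive case, let it be the space of all functions of $(\epsilon_u)_{u\in U_i}$.

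**Lemma 2.2.** *There is a subspace $W_i\subseteq \mathbb R^{S_i}$ of codimension at most $|A_i|$ such that $\omega^TX\in N_i$ for all $\omega\in W_i$.*

*Proof of the lemma.* Drop the index $i$. The set $U\cup A$ contains $S$ and every parent of a vertex of $U$. So the $|U|$ rows of $I-B$ indexed by $U$ lie in $\mathbb R^{U\cup A}$. They are linearly independent, so their span $R$ has codimension $|A|$ in that space. Hence $W=R\cap\mathbb R^S$ has codimension at most $|A|$ in $\mathbb R^S$.

For $\omega\in W$, equation (1) makes $\omega^TX$ a linear combination of the $\eta_u$ with $u\in U$. If an edge $p\to u$ into $U$ is not recorded, it lies on no path from $A$ to $S$, so $p$ has no ancestor in $A$. Then $\mathrm{An}(p)\subseteq U$, and $f_{pu}(X_p)\in N$. Thus each such $\eta_u$ lies in $N$. ∎

(a) Let $\omega_i\in W_i$. If $k=2$, the variables $\omega_1^TX$ and $\omega_2^TX$ are independent by (3). If $k>2$, multilinearity expands $\mathcal C(\omega_1,\dots,\omega_k)$ into terms
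$$\mathrm{cum}\big(g_1(\epsilon_{u_1}),\dots,g_k(\epsilon_{u_k})\big),\qquad u_i\in U_i.$$
These terms exist because, by Fubini's theorem, independent summands of a variable in $L^k$ are in $L^k$. By (3) the $u_i$ are not all equal, so each term vanishes.

(b) The matrix $\Sigma_{S_1,S_2}$ maps $W_2$, of codimension at most $|A_2|$, into $W_1^\perp$, of dimension at most $|A_1|$.

(c) The sum (2) is linear in each vector $b^i_j$. Swapping two vectors of $b^i$ multiplies it by $-1$ if $i\ge2$, and by $(-1)^{k-1}$ if $i=1$. It is therefore an alternating form in every list $b^i$ with $A_i\ne\emptyset$. Replacing such a list by another basis only multiplies the sum by a nonzero determinant.

We may thus assume that at most $|A_i|$ vectors of each $b^i$ lie outside $W_i$. This leaves fewer than $n$ exceptional vectors in all. Each product in (2) has $n$ factors and uses every vector once, so some factor has no exceptional argument. That factor is zero by (a). ∎

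***Example.*** The following system shows why we count equations instead of solving them. Let
$$X_1=X_2+X_3+\epsilon_1,\qquad X_2=X_1+\epsilon_2,\qquad X_3=X_1+\epsilon_3,$$
with nonconstant noises, $S=U=\{1,2\}$ and $A=\{3\}$. The unique solution has $X_1=-\epsilon_1-\epsilon_2-\epsilon_3$ and $X_3=-\epsilon_1-\epsilon_2$. So $X_1$ is not a function of the choke variable and the noises of $U$. Lemma 2.2 still applies, and gives the combination $X_2-X_1=\epsilon_2$.

### 2.2 The Restriction in Odd Order

Theorem 4.2.1 of [1] is part (c) without the condition that $k$ be even or $A_1$ empty. The condition cannot be dropped. For $k=3$ and $n=2$ this is shown by an example in [1, Section 4.3], directed there against the criterion of [4]. Here is its general form.

***Counterexample.*** Let $k\ge3$ be odd and $n\ge2$. Take sources $\ell_1,\dots,\ell_n$, a vertex $h$, and disjoint sets $S_i=\{s_{i1},\dots,s_{in}\}$. For every $j$ draw the edges
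$$\ell_j\to h,\qquad h\to s_{1j},\qquad \ell_j\to s_{ij}\quad(i\ge2).$$
Make each edge linear with coefficient 1, and give each source $k$th cumulant 1.

The sets $(\{h\},\emptyset,\dots,\emptyset)$ separate $S_1,\dots,S_k$. The entry of $\mathcal C$ at $(j_1,\dots,j_k)$ is 1 if $j_2=\dots=j_k$, and 0 otherwise. Hence
$$\det\mathcal C=\sum_{\sigma\in\mathfrak S_n}\mathrm{sgn}(\sigma)^{k-1}=n!\ne0.$$

Adding isolated vertices to the choke sets realizes any sizes with $|A_1|\ge1$. So (c) covers exactly the orders and sizes for which the printed statement holds. Part (a) has no parity restriction. In the language of [8], it bounds the slice rank of $\mathcal C$ by $\sum_i|A_i|$.

## 3 Uniform Consistency Under Triangle-Faithfulness

Spirtes and Zhang introduced $k$-Triangle-Faithfulness and the VCSGS algorithm for linear Gaussian models [9]. The nonparametric version appears in [10] and as Theorem 2.2.3 of [1]. Our graphical reasoning is the soundness argument of [9] for an independence oracle. Binning under smoothness assumptions is used for testing in [11]. To these we add a familiar pigeonhole device, the choice of a scale at which no value falls.

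### 3.1 Assumptions and Algorithm

Now $V$ consists of $m$ variables with values in $[0,1]$, and $n$ is the sample size. For $S\subseteq V\setminus\{X,Y\}$ define
$$d(X,Y|S)=\|p_{XYS}-p_{XS}\,p_{Y|S}\|_1,\qquad e(X\to Y|S)=\max_{s,x,x'}\|p_{Y|x,s}-p_{Y|x',s}\|_1 .$$
The strength of an edge is $e(X\to Y)=e(X\to Y\,|\,\mathrm{Pa}(Y)\setminus\{X\})$.

Fix $K,T\in(0,1]$ and $L\ge1$. Let $\Phi$ be the class of pairs $\langle P,G\rangle$, with $P$ Markov to the DAG $G$, that satisfy the following three conditions.

**TV Smoothness:** $\|p_{Y|A=a}-p_{Y|A=a'}\|_1\le L\|a-a'\|_1$ for all $Y$ and all $A\subseteq V\setminus\{Y\}$.

**Non-Zero Densities:** $p_{Y|A}\ge T$ for all such $Y$ and $A$.

**Triangle-Faithfulness:** if $X\to Y$, the vertex $Z$ is adjacent to both, and $S$ contains $Z$ exactly when $\langle X,Z,Y\rangle$ is a collider, then $e(X\to Y|S)\ge K\,e(X\to Y)$.

Call $S$ *accepted* for $X,Y$ if the test accepts $d(X,Y|S)=0$. A test is *uniformly consistent* if its error probability tends to zero uniformly over $d=0$, and uniformly over $d\ge\delta$ for each $\delta>0$.

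VCSGS joins the pairs that have no accepted set. It orients an unshielded triple $X-Z-Y$ as a collider if no accepted set for $X,Y$ contains $Z$, and marks it as a non-collider if all of them do. It then orients an edge $W-Y$ as $W\to Y$ in three cases:

1. $X\to W$, and $\langle X,W,Y\rangle$ is a marked non-collider.
2. $W\to X\to Y$.
3. $X\to Y\leftarrow Z$, and $\langle X,W,Z\rangle$ is a marked non-collider.

The output *errs* if it contains a false adjacency, non-collider or orientation. Missing edges are not errors, so the algorithm's final labelling of non-adjacencies plays no role.

### 3.2 Uniform Consistency of the Inferred Structure

**Lemma 3.1.** *With $c=8Lm/T$, every model in $\Phi$ satisfies*
$$d(X,Y|S)\le e(X\to Y|S)\le c\,d(X,Y|S)^{1/m}.$$

*Proof.* Abbreviate the two quantities to $d$ and $e$. Then $d=\mathbb E\,g(X,S)$, where $g(x,s)=\|p_{Y|x,s}-p_{Y|s}\|_1$. Since $p_{Y|s}$ is a mixture of the $p_{Y|x',s}$, we have $g\le e$.

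The triangle inequality gives $\max g\ge e/2$, and $g$ is $2L$-Lipschitz. So $g\ge e/4$ on a cube of side $h=e/(8Lm)$ containing a maximizer. The cube has dimension at most $m-1$, so its probability is at least $(Th)^{m-1}$. Hence $d\ge(Th)^m$. ∎

Cut $[0,1]$ into $b=\lceil n^{1/(m+2)}\rceil$ equal bins. Let $\hat d$ be the value of $d$ on the empirical table of bins.

**Lemma 3.2.** *Uniformly over $\Phi$ and all $X,Y,S$, we have $\mathbb E|\hat d-d|=O(n^{-1/(m+2)})$.*

*Proof.* For any two distributions,
$$|d(P)-d(Q)|\le4\|P-Q\|_1.\tag{4}$$
Indeed, replacing $p_{XYS}$ and $p_{XS}$ by their counterparts under $Q$ costs at most $\|P-Q\|_1$ each. Replacing $p_{Y|S}$ then costs at most $\|q_Sp_{Y|S}-q_{YS}\|_1\le2\|P-Q\|_1$.

Redraw one coordinate $X$ from its marginal distribution conditioned on its current bin. By the chain rule, the law of the other coordinates given $X=x$ is $mL$-Lipschitz in $x$. So redrawing moves $P$ by at most $mL/b$. Markov kernels contract the $L^1$ distance, so redrawing all coordinates gives a law $Q$ with $\|P-Q\|_1\le m^2L/b$.

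The density of $Q$ is the table $P^b$ of bin probabilities times a product of within-bin densities. Therefore $d(Q)=d(P^b)$. By Cauchy–Schwarz, the empirical table has expected distance at most $\sqrt{b^m/n}$ from $P^b$. Apply (4) twice. ∎

**The Gap Test:** let $H$ be the number of hypotheses $(\{X,Y\},S)$, and put
$$t_0=n^{-1/(m+3)},\qquad t_{j+1}=t_j^{1/(m+1)}.$$
One of the $H+1$ intervals $(t_j,t_{j+1}]$, $0\le j\le H$, contains none of the $H$ estimates. Let $J$ index the first such interval. Accept a hypothesis when $\hat d\le t_J$.

**Theorem 3.3.** *The gap test is uniformly consistent on $\Phi$, and with this test*
$$\lim_{n\to\infty}\ \sup_{\Phi}P^n(\text{VCSGS errs})=0 .$$

*Proof.* By Lemma 3.2, all estimates are within $t_0$ of their targets with probability tending uniformly to 1. Work on this event. Every true independence is accepted, and every accepted hypothesis has $d\le2t_J\le2t_H\to0$. This proves the first claim. It also shows, by the Markov condition, that every output edge is an adjacency of $G$.

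Let $X-Z-Y$ be unshielded in the output, with $X$ before $Y$ in a topological order of $G$. Call a set *correct* if it contains $Z$ exactly when the triple is a non-collider in $G$. An accepted correct set prevents the wrong mark, so we look for one.

The set $S^*=\mathrm{Pa}(Y)\setminus\{X\}$ is correct, because $Y\to Z$ forces $X\to Z$. If $X$ and $Y$ are not adjacent in $G$, it is accepted. If they are adjacent, take any accepted set $S$. One exists because the output omits the edge. Either $S$ is correct, or Triangle-Faithfulness applies to it. In the latter case Lemma 3.1 gives
$$\hat d(X,Y|S^*)\le t_0+e(X\to Y)\le t_0+\frac cK(2t_J)^{1/m}\le t_{J+1}$$
for all $n$ beyond a bound depending only on $m,K,L,T$. No estimate lies in $(t_J,t_{J+1}]$, so $S^*$ is accepted.

Thus all marks on triples are true. Given true premises, rule 1 is sound by the definition of a non-collider. Rules 2 and 3 are sound because their premises make $W$ an ancestor of $Y$. ∎

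### 3.3 Why the Test Must Be Chosen

The thesis permits any uniformly consistent test. The last step of its Lemma 2.2.2 assumes that such a test cannot keep rejecting a dependence that tends to zero. The definition does not imply this, and the theorem can fail.

***Counterexample.*** Take $m=3$ and accept when $\hat d\le t_0$. This test is uniformly consistent by Lemma 3.2. Let $G$ have the edges $X\to Y$ and $X\to Z\leftarrow Y$. Choose nonzero Lipschitz functions $f,g:[0,1]\to[-\frac14,\frac14]$ with integral zero and disjoint supports. With $u=2x-1$, $v=2y-1$ and $0\le\theta\le\frac14$, put
$$p_\theta(x,y,z)=1+uf(z)+v\big(g(z)+\theta f(z)\big)+\theta uv .$$
These densities take values in $[\frac14,2]$ and are uniformly Lipschitz, so fixed constants $L$ and $T$ serve for all of them. With $\gamma=\int f^2$, direct integration gives
$$d(X,Y|\emptyset)=\theta/4,\qquad d(X,Y|Z)=(1-\gamma)\theta/4,\qquad e(X\to Y)=\theta .$$
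We also have
$$e(X\to Y|Z)\ge d(X,Y|Z)\ge\theta/8,\qquad e(X\to Z|\emptyset)=2\|f\|_1,\qquad e(Y\to Z|\emptyset)\ge2\|g\|_1 .$$
Edge strengths are at most 2, so Triangle-Faithfulness holds with $K=\min(\frac18,\|f\|_1,\|g\|_1)$.

Take $\theta=4t_0/(1-\gamma/2)$. The two dependences between $X$ and $Y$ then lie on opposite sides of $t_0$, at distances proportional to $t_0$. The other four dependences tend to their values at $\theta=0$, which are positive. By Lemma 3.2, with probability tending to 1 the only accepted hypothesis is $d(X,Y|Z)=0$. The algorithm then marks the collider at $Z$ as a non-collider.

## 4 Conclusion

### 4.1 Summary

The rank and tensor constraints follow from one observation. The vertices that reach $S$ without meeting $A$ supply $|U|$ independent equations in $|U|+|A|$ variables, whether or not there is feedback. This proves Theorem 3.4.2 of [1] in full, and Theorem 4.2.1 for all orders and sizes for which it holds. Theorem 2.2.3 holds with the gap test, but not with every uniformly consistent test.

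### 4.2 Future Work

We have not treated the Edge Estimation Algorithm of [1]. The thresholds of the gap test shrink very slowly, and a version with practical rates would be useful. In odd order, Theorem 2.1(a) suggests testing slice rank in place of the hyperdeterminant.
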